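# The communication cost of deciding a well-posed intersection of many solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear inequality system in $n$ variables, with coefficients in $[-1,1]$ and distance to ill-posedness at least $\rho$, is split into blocks. The blocks are held by a coordinator and by $k\ge n$ processors, which talk to it over private channels. We ask how many bits are needed to decide whether the solution sets of the blocks intersect, for large $n$ and $\rho\le n^{-1000}$. Deterministic methods need $\Omega(kn^2\log(1/\rho)/\log n)$ bits, so a cutting-plane method is optimal up to a factor $O(\log^2 n)$. If $k\le 2^{\sqrt n}$, randomized methods need $\Omega(kn^{5/4}\log n/(\log k)^{1/4})$ bits, even with polynomially many constraints per block. Thus, unlike least squares, well-posed linear feasibility cannot be solved with nearly linear communication per block plus an overhead polynomial in $n$. Both bounds follow from a theorem on the perturbations of a block that a short conversation cannot detect.

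*MSC:* 90C05; 90C31; 90C34; 68Q11

*Keywords:* Distance to ill-posedness; Block-structured systems; Semi-infinite programming; Communication complexity

## 1. Introduction

A constraint system made of blocks is consistent exactly when the solution sets of its blocks have a common point. Goberna, Larriqueta and Vera de Serio [6] studied when this property, or its failure, survives small perturbations. They measured its stability by the distance to ill-posedness of [3]. Their formula for that distance uses the coefficients of all the blocks together, whereas a decomposition method keeps the blocks apart. This paper studies how much information such a method must move between the blocks when the answer is known to be stable.

We consider $k+1$ systems in $\mathbb R^n$,
$$y_i=\{\langle a_t,x\rangle\le b_t,\ t\in J_i\},\qquad i=0,\dots,k,$$
with arbitrary index sets and $(a_t,b_t)\in[-1,1]^{n+1}$. As in [6], the size of a perturbation is the supremum of the changes in the coefficients. The distance to ill-posedness is the distance from the joint system to the boundary of the set of consistent systems. Problem $P(n,k,\rho)$ asks whether the joint system is consistent, given that this distance is at least $\rho$.

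We use the coordinator model (see [1]). The coordinator holds $y_0$ and processor $i$ holds $y_i$. In one *step*, the coordinator chooses a processor, sends it a bit and receives a bit. A processor sees only its own conversation, and local computation is unrestricted. The cost of a protocol is its worst-case number of steps. A randomized protocol may use shared randomness and err with probability $1/3$. Lower bounds remain valid if $y_0$ is given to an additional processor.

The communication complexity of convex optimization goes back to Tsitsiklis and Luo [13]. For two parties, see also [2] and the quadratic one-way bounds in [4]. For many blocks, the closest results are the following.

- Vempala, Wang and Woodruff [14] gave a cutting-plane protocol whose cost, in our setting, is $O(kn^2\log n\log(n/\rho))$. They also proved that solving linear equations with $L$-bit coefficients *exactly* has deterministic cost $\tilde\Theta(kn^2L)$. That problem has no promise of well-posedness.
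- Ghadiri et al. [5] gave randomized protocols for polynomially conditioned data. They cost $\tilde O(kn+n^2)$ for least squares and $\tilde O(kn^{3/2}+n^2)$ for linear programming, where the tilde hides logarithmic factors. Their lower bound for linear feasibility is $\Omega(knL)$, under a restriction on the number of rounds.

To our knowledge, it was open whether well-posed systems require more than $\tilde O(n)$ bits per block. We prove that they do. Let $n$ be large, $k\ge n$ and $\rho\le n^{-1000}$. For an absolute constant $c>0$, randomized protocols for $P(n,k,\rho)$ cost at least
$$c\,k\,n^{5/4}\,\frac{\log n}{(\log k)^{1/4}},\qquad\text{provided } k\le2^{\sqrt n}$$
(Theorem 8), and deterministic protocols cost at least
$$c\,k\,n^2\,\frac{\log(1/\rho)}{\log n}$$
(Theorem 10). Both bounds hold for finite systems and any number of rounds. The second is optimal up to a factor $O(\log^2n)$. We do not determine the optimal exponent in the first.

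In our systems each block acts through a matrix that neither its processor nor the coordinator knows. We show that a short conversation leaves many rank-one changes of this matrix undetected. This is a real counterpart of the structure theorem for rectangles of Göös et al. [7]. The hardness of accurate inner products also underlies the lower bound in [5]. Our chain of constraints, which must be discovered one link at a time, follows an idea of Nemirovski [11].

Section 2 collects the tools and describes the systems. Section 3 treats undetectable perturbations. Sections 4 and 5 deal with randomized and deterministic protocols, respectively.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. The standard Gaussian measure is $\gamma$, and spheres carry their uniform probability measure. Protocols are measurable, and their cost bound holds on every input. Throughout, $n$ is sufficiently large, and $o(1)$ refers to $n\to\infty$. Constants have not been optimized.

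A standard Gaussian vector $g\in\mathbb R^s$ satisfies, for every $y$,
$$\Pr[|g|^2>t]\le2^{s/2}e^{-t/4},\qquad \Pr[|g-y|\le t]\le t^s. \tag{1}$$
Let $g,y$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $\varrho^2\le1/T$. Gaussian hypercontractivity [12, Section 11.1] gives
$$\Pr[g\in A,\ y\in B]\le\gamma(A)^{1/2}\gamma(B)^{T/(T+1)}. \tag{2}$$
We also use Markov's inequality $\max|H'|\le2(\deg H)^2h^{-1}\max|H|$ for polynomials on $[0,h]$.

For comparison, we first recall the argument of [14].

**Proposition 1.** *For $\rho\le1$, $P(n,k,\rho)$ has a deterministic protocol of cost $O(kn^2\log n\log(n/\rho))$.*

**Proof.** Let $\Omega$ be the set of $y\in[-2,2]^n\times[0,2]$ with $\langle(a_t,b_t),y\rangle\ge0$ for all $t$. A point of $\Omega$ with positive last coordinate yields a solution.

Suppose that the system is consistent. Then $\operatorname{conv}\{(a_t,b_t)\}+\mathbb R_+(0_n,1)$ contains no $h$ with $\|h\|_\infty<\rho$. Indeed, subtracting $h+(0_n,\tau)$ from all coefficient vectors destroys consistency for every $\tau>0$. By separation, some $y$ with $\|y\|_1=1$ and $y_{n+1}\ge0$ satisfies $\langle(a_t,b_t),y\rangle\ge\rho$ for all $t$. Hence $\Omega$ contains a cube of side $\rho/(n+1)$.

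All parties maintain a convex body containing $\Omega$, initially the box. In isotropic coordinates it lies in the ball of radius $n+2$ [8]. If its centroid is in $\Omega$, they declare consistency. Otherwise one party knows a unit vector $c$ with $\langle c,y\rangle\le0$ on $\Omega$. An approximation $\hat c$ within $1/(10n+20)$ is sent to everybody, at cost $O(kn\log n)$. The valid cut $\langle\hat c,y\rangle\le1/10$ removes at least a fraction $1/e-1/10$ of the volume. This is because an isotropic log-concave density on $\mathbb R$ is at most $1$ and gives mass at least $1/e$ to $\mathbb R_+$ [10]. After $O(n\log(n/\rho))$ cuts they can declare inconsistency. □

**Lemma 2.** *Let $r\ge2$ and $0<h\le1$. Suppose that $\|\Phi\|_*:=\|\Phi\|_\infty+\|\Phi^{(r)}\|_{L^2(\mathbb R)}$ and $\|\Psi\|_*$ are finite. Then, with averages over $[0,h]$,*
$$\operatorname{avg}|\Phi'\Psi|\le\frac{256r^3}{h}\operatorname{avg}|\Phi\Psi|+515\,r^3h^{r-2}\|\Phi\|_*\|\Psi\|_*.$$

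**Proof.** Normalize both norms to $1$, and let $P,Q$ be the Taylor polynomials of degree $r-1$ at $0$. On $[0,h]$ we have $|P|,|Q|\le1$, $|\Phi-P|,|\Psi-Q|\le h^{r-1}$, $|\Phi'-P'|\le h^{r-2}$ and $|P'|\le2r^2/h$. Therefore
$$|\Phi'\Psi-P'Q|\le3r^2h^{r-2},\qquad|\Phi\Psi-PQ|\le2h^{r-1}.$$

For a complex root $z$ of $P$, put $H(s)=P(s)Q(s)/(s-z)$. Markov's inequality gives $\int|H|\ge h\max|H|/(32r^2)$. So the set where $|s-z|\le h/(128r^2)$ carries at most half of $\int|H|$, and $\int|H|\le256r^2h^{-1}\int|PQ|$. Summing over the roots gives $\int|P'Q|\le256r^3h^{-1}\int|PQ|$, and the lemma follows. □

From now on $q\ge n^4$, and
$$d=\lfloor n/30000\rfloor,\quad m=10^4d,\quad\varepsilon=q^{-100},\quad\sigma=q^{-110},\quad\delta=q^{-11},\quad\ell=\lfloor\tfrac14d\log_2q\rfloor.$$
There are at most $q^{jd}$ conversations with at most $j\ell$ steps, for every integer $j\ge1$.

Let $\mathbb T$ be the group of $d\times d$ real matrices modulo $q^2$. The coordinator receives $(Y,D)$ and processor $i$ receives $(X_i,C_i)$, all in $\mathbb R^{d\times2m}\times\mathbb T$. We represent the entries of $D$ in $[0,q^2)$ and those of $C_i$ in $(-q^2,0]$.

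We call $(Y,D)$ *admissible* if $|Y|\le\sqrt q$ and the entries of $D$ lie in $[2q,q^2-2q]$. For $|W|\le d$, we say that $(X,C)$ *encodes* $W$ if $|X|\le\sqrt q$ and
$$C+D+XY^\top=\varepsilon(W+\Delta)\ \text{ in }\mathbb T,\qquad|\Delta|\le q^{-8}.$$
If $(Y,D)$ is admissible, this identity also holds for the real representatives.

Take $e\in\mathbb R^d$, numbers $b_0,b$, and finite sets $\Gamma_i\subset\mathbb R^d$, with all these vectors and numbers of norm at most $q$. The *plain system* in $z\in\mathbb R^d$ is
$$\|z\|_\infty\le q,\qquad\langle e,z\rangle\ge b_0,\qquad\langle g,W_iz\rangle\le b\quad(g\in\Gamma_i,\ 1\le i\le k).$$
The *encoded system* has variables $x=(z,\xi,\eta)\in\mathbb R^{d+2m+d}$, padded to dimension $n$. Its block $0$ is
$$\|x\|_\infty\le q^4,\quad\|z\|_\infty\le q,\quad\langle e,z\rangle\ge b_0,\quad\|\xi-Y^\top z\|_\infty\le q^{-110},\quad\|\eta-Dz\|_\infty\le q^{-110},$$
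and its block $i$ is
$$\varepsilon^{-1}\langle g,\,C_iz+\eta+X_i\xi\rangle\le b\qquad(g\in\Gamma_i).$$
Finally, all these constraints are divided by $q^{105}$.

**Lemma 3.** *Let $(Y,D)$ be admissible and let each $(X_i,C_i)$ encode $W_i$.*

(i) *If some point has slack at least $1/q$ in every plain constraint, then the encoded system is consistent.*

(ii) *If the plain system remains inconsistent when every constraint is relaxed by $1/q$, then the encoded system is inconsistent.*

*In both cases its coefficients lie in $[-1,1]$ and its distance to ill-posedness is at least $q^{-225}$.*

**Proof.** Before the division, the coefficients are at most $q^{105}$ in absolute value. Perturb them by at most $q^{-120}$. Every solution then has $\|x\|_\infty\le2q^4$, and on this cube each constraint changes by at most $q^{-115}$.

In case (i), $(z,Y^\top z,Dz)$ has slack at least $q^{-110}$, so it remains a solution. In case (ii), a solution would satisfy $|\eta-Dz+X_i(\xi-Y^\top z)|\le q^{-109}$. The left-hand sides in block $i$ would then be within $q^{-4}$ of $\langle g,W_iz\rangle$, and $z$ would solve the relaxed plain system. □

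## 3. Perturbations that a conversation cannot detect

In this section there are two parties. Party A holds $(X,C)$ and party B holds $(Y,D)$. Given a real $d\times d$ matrix $M$, the law $\Pr_M$ is generated by the following independent *data*:

- $X$ and $Y$ are standard Gaussian;
- $D$ is uniform on $\mathbb T$;
- $E_0,E_1,E_2$ are $d\times d$ matrices with independent entries of density $e^{-|s|/\sigma}/(2\sigma)$.

We put $C=M+E_0+E_1+E_2-D-XY^\top$. By (1) and the exponential tails of the noise,
$$\Pr\nolimits_{\varepsilon W}[(X,C)\text{ does not encode }W]\le q^{-m}. \tag{3}$$

Fix a protocol with private randomness and at most $q^{jd}$ transcripts, where $1\le j\le d/2$. We call it the *first phase*. Given the inputs, a transcript $\pi$ has probability $f_\pi(X,C)g_\pi(Y,D)$, where each factor is the probability that one party behaves in accordance with $\pi$. We now attach to each run two subspaces of $\mathbb R^d$.

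Choose an independent *frame* $(O,\iota)$, with $O$ Haar distributed in $O(2m)$ and $\iota$ uniform in $\{0,\dots,m-1\}$. Split $XO=(X_-,X_0,X_+)$ into $\iota$, $m$ and $m-\iota$ columns, and split $YO$ in the same way. Put
$$S=C-E_1+X_-Y_-^\top,\qquad\tilde S=D-E_2+X_+Y_+^\top,$$
$$Z=(X_0,S),\qquad\tilde Z=(Y_0,\tilde S),\qquad\omega=(O,\iota,Y_-,X_+).$$
Then $S$ is uniform and independent of the frame and of $X,Y,E_0,E_1,E_2$. Moreover,
$$S+\tilde S+X_0Y_0^\top=M+E_0. \tag{4}$$

For fixed $\omega$, let $F_\pi(Z)$ be the mean of $f_\pi(X,S-X_-Y_-^\top+E_1)$ over $X_-$ and $E_1$. Define $G_\pi(\tilde Z)$ symmetrically, by averaging over $Y_+$ and $E_2$. For all arguments,
$$\sum_\pi F_\pi(Z)G_\pi(\tilde Z)=1,\qquad F_\pi(X_0,S+\Delta)\ge e^{-\|\Delta\|_1/\sigma}F_\pi(X_0,S), \tag{5}$$
where $\|\Delta\|_1$ is the sum of the absolute values of the entries. We usually omit the subscript $\pi$.

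For a unit vector $u\in\mathbb R^d$, let $A_u^sF(Z)$ be the mean of $F(X_0+ua^\top,S+uz^\top)$ over $(a,z)\in[-s,s]^{m+d}$. Similarly, $A_v^sG(\tilde Z)$ is the mean of $G(Y_0+va^\top,\tilde S+zv^\top)$.

Let $\lambda$ be the law of $w=x-X_0\theta$, where $x\in\mathbb R^d$ is standard Gaussian and $\theta\in\mathbb S^{m-1}$ is uniform. Its density is at most $1$. Put
$$U=\{w:\ q^{-2}\le|w|\le\sqrt q,\quad F(Z)\le q^{6m}A^q_{w/|w|}F(Z)\}.$$
If $|X_0|\le\sqrt q/2$ and $\lambda(U)\ge q^{-j}/4$, let $\bar\lambda$ be the density of $\lambda$ conditioned on $U$, and let $\Sigma=\int ww^\top\bar\lambda(w)\,dw$. In this case $V_A$ is the span of the eigenvectors of $\Sigma$ with eigenvalue at least $q^{-6}$. Otherwise $V_A=\{0\}$.

The subspace $V_A$ depends only on $(\omega,\pi,Z)$. We define $V_B$ symmetrically from $(\omega,\pi,\tilde Z)$.

**Proposition 4.** *For every $M$, the following holds for all data outside a set of probability $q^{-d}$. For each $\pi$, both $V_A$ and $V_B$ have codimension at most $j$ with probability at least $0.99$ over the frame.*

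**Proof.** By (1) we may assume that $|X|,|Y|\le\sqrt q/2$ wherever this is needed. We treat $V_A$. Put
$$Z^{\theta,w}=(X_0+w\theta^\top,\ S-w(Y_0\theta)^\top),\qquad\nu(\theta)=\gamma\{x:F(Z^{\theta,\,x-X_0\theta})\ge F(Z)\}.$$

*Step 1.* Fix $\pi,O,E_0,Y$ and $D-E_2$. The columns of $XO$ are independent Gaussian vectors. By (4), $F(Z)$ is a function of those numbered $\iota+1,\dots,2m$.

For the first coordinate vector $\theta_1$, $\nu(\theta_1)$ is the probability that resampling column $\iota+1$ does not decrease this function. Hence, given the later columns, $\nu(\theta_1)<q^{-j}$ has probability at most $q^{-j}$. Exposing the columns from last to first, we see that this happens for at least $10d=m/1000$ values of $\iota$ with probability at most $2^mq^{-10jd}$. The union over all $\pi$ has probability at most $q^{-8d}$.

Therefore, outside a set of data of probability $1000q^{-8d}$, each $\pi$ satisfies $\Pr_{O,\iota}[\nu(\theta_1)<q^{-j}]\le0.002$. By Haar invariance, $\theta_1$ can be replaced by a uniform $\theta$. So, with probability at least $0.996$ over the frame,
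$$\mathbb E_\theta\,\nu(\theta)\ge q^{-j}/2. \tag{6}$$

*Step 2.* We show that (6) implies $\lambda(U)\ge q^{-j}/4$. Suppose that a unit vector $u$ satisfies $F(Z)>q^{6m}A_u^qF(Z)$, and let
$$B_u=\{s\theta:\ q^{-2}\le s\le\sqrt q,\ F(Z^{\theta,su})\ge F(Z)\}\subset\mathbb R^m.$$
Restrict the mean defining $A_u^qF$ to $a\in B_u$ and $\|z+Y_0a\|_\infty\le\sigma/d^2$. By (5),
$$A_u^qF(Z)\ge e^{-1}(2\sigma/d^2)^d(2q)^{-m-d}\operatorname{vol}(B_u)F(Z)\ge q^{-2m}\operatorname{vol}(B_u)F(Z).$$
Thus $\operatorname{vol}(B_u)\le q^{-4m}$. The area of $\mathbb S^{m-1}$ is at least $q^{-m}$, so the corresponding pairs $(s,\theta)$ have $ds\,d\theta$-measure at most $q^{-m}$.

Now use polar coordinates $w=su$. The directions $u$ of this kind contribute at most $q^{d-m}\le q^{-2d}$ to the left side of (6). By (1), the vectors with $|w|\notin[q^{-2},\sqrt q]$ contribute at most $2q^{-2d}$. The rest comes from $U$, which proves the claim.

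*Step 3.* Let $s=\operatorname{codim}V_A$. Under $\bar\lambda$, we have $\operatorname{dist}(w,V_A)^2\le2dq^{-6}\le q^{-4}$ with probability at least $1/2$. Under $\lambda$, this event has probability at most $q^{-2s}$, by (1). Hence $q^{-2s}\ge q^{-j}/8$, and $s\le j$. □

For functions $\alpha(Z)$ and $\beta(\tilde Z)$, let $[\alpha,\beta](M)$ be the mean of $\alpha(Z)\beta(\tilde Z)$ under (4) with $E_0=0$.

**Lemma 5.** *Fix $\omega$, $\pi$ and unit vectors $u,v$. Suppose that $|\alpha|\le A_u^qF_\pi$ and $|\beta|\le A_v^qG_\pi$. Suppose also that $\alpha$ vanishes for $|X_0|>\sqrt q/2$ and $\beta$ vanishes for $|Y_0|>\sqrt q/2$. Then $[\alpha,\beta]$ is continuously differentiable along $uv^\top$, and*
$$\big|\partial_{uv^\top}[\alpha,\beta](M)\big|\le q^{61}\,[\,|\alpha|,|\beta|\,](M)+q^{-14m}R_\pi.$$
*Here the numbers $R_\pi\ge0$ do not depend on $\alpha,\beta$, and $\sum_\pi R_\pi=1$.*

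**Proof.** Write $X_0=X^\circ+ua^\top$ and $Y_0=Y^\circ+vb^\top$, where $a=X_0^\top u$ and $b=Y_0^\top v$. Split $a=(a_1,a_2)$ and $b=(b_1,b_2)$ into halves. Let $S^\circ$ be uniform on $\mathbb T$, and put $\tilde S^\circ=M-S^\circ-X^\circ Y^{\circ\top}$. Define
$$\alpha^\circ(a,s)=\alpha\big(X^\circ+ua^\top,\ S^\circ-u(Y^\circ a)^\top+suv^\top\big),$$
$$\beta^\circ(b,s)=\beta\big(Y^\circ+vb^\top,\ \tilde S^\circ-X^\circ bv^\top+suv^\top\big).$$
By translation invariance on $\mathbb T$, for every $s$,
$$[\alpha,\beta](M+tuv^\top)=\mathbb E\,\alpha^\circ(a,s+t-\langle a_1,b_1\rangle)\,\beta^\circ(b,-s-\langle a_2,b_2\rangle).$$

The integrand vanishes unless $|X^\circ|,|Y^\circ|,|a|,|b|\le\sqrt q/2$. We discard the other values of $X^\circ,Y^\circ$. For $|s|,|t|\le1$, we may also set $\alpha^\circ$ and $\beta^\circ$ to zero when their second argument is outside $[-q/2,q/2]$. Then
$$|\alpha^\circ|\le H_A:=2^{m+d}A_u^{2q}F(X^\circ,S^\circ),\qquad|\beta^\circ|\le H_B:=2^{m+d}A_v^{2q}G(Y^\circ,\tilde S^\circ).$$

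Let $h=q^{-60}$ and $r=m/4$, and put
$$\Phi(s)=\mathbb E_{a_1}\alpha^\circ(a,s-\langle a_1,b_1\rangle),\qquad\Psi(s)=\mathbb E_{b_2}\beta^\circ(b,-s-\langle a_2,b_2\rangle).$$
We obtain
$$[\alpha,\beta](M+tuv^\top)=\mathbb E\,\frac1h\int_0^h\Phi(s+t)\Psi(s)\,ds. \tag{7}$$

Taking Fourier transforms in $s$ gives $\hat\Phi(\xi)=\mathbb E_{a_1}\widehat{\alpha^\circ}(a,\xi)e^{-i\xi\langle a_1,b_1\rangle}$. Apply Plancherel's theorem in $\mathbb R^{m/2}$ and bound the Gaussian densities by their maximum. This yields
$$\mathbb E_{b_1}|\hat\Phi(\xi)|^2\le|\xi|^{-m/2}\,\mathbb E_{a_1}|\widehat{\alpha^\circ}(a,\xi)|^2.$$
Hence $\mathbb E_{b_1}\|\Phi^{(r)}\|_{L^2}^2\le qH_A^2$, and likewise $\mathbb E_{a_2}\|\Psi^{(r)}\|_{L^2}^2\le qH_B^2$.

These bounds allow us to differentiate (7) under the expectation. By Lemma 2 and the Cauchy–Schwarz inequality, the derivative at $t=0$ is at most
$$256r^3h^{-1}[\,|\alpha|,|\beta|\,](M)+515r^3h^{r-2}(1+\sqrt q)^2\,\mathbb E H_AH_B$$
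in absolute value. Take $R_\pi=4^{-m-d}\,\mathbb EH_AH_B$. These numbers sum to $1$ by (5). □

**Theorem 6.** *Let the first phase be followed by a second phase with at most $q^d$ continuations of each transcript. Let $\mathcal E$ be the intersection of two events, one for each party, determined by that party's input, its private randomness and the whole transcript. For unit vectors $u,v$, put*
$$p(M)=\Pr\nolimits_M\big[\mathcal E,\ \operatorname{dist}(u,V_A)\le\delta,\ \operatorname{dist}(v,V_B)\le\delta\big],$$
*where $V_A,V_B$ are the subspaces of the first phase. Then*
$$p(M)\le2\,p(M+tuv^\top)+q^{-m}\qquad\text{for all }M\text{ and }|t|\le2\varepsilon.$$

**Proof.** We have $p=p^0*\kappa$, where $\kappa$ is the density of $E_0$ and
$$p^0=\mathbb E_\omega\sum[F^*,G^*].$$
The sum runs over the transcripts of both phases. The functions $0\le F^*\le F_\pi$ and $0\le G^*\le G_\pi$ include the conditions imposed on the respective party, among them the conditions on $V_A$ and $V_B$.

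Let $u_1$ be the projection of $u$ on $V_A$. Inverting $\Sigma$ on $V_A$, put
$$\alpha_w=F^*\,|w|\,\langle w,\Sigma^{-1}u_1\rangle\,\bar\lambda(w),$$
with $\alpha_w=0$ where $F^*=0$. By the definitions of $U$ and $V_A$,
$$\int\alpha_w\frac{w}{|w|}\,dw=F^*u_1,\qquad\int|\alpha_w|\,dw\le q^7F^*,\qquad|\alpha_w|\le q^{6m+2d}A^q_{w/|w|}F_\pi.$$
The relevant $w$ lie in a ball of volume at most $q^d$. Define $v_1$ and $\beta_{\tilde w}$ in the same way. Then
$$p^0\,uv^\top=\mathbb E_\omega\sum\iint[\alpha_w,\beta_{\tilde w}]\,\frac{w\tilde w^\top}{|w||\tilde w|}\,dw\,d\tilde w+N,$$
where $\|N\|_1\le2d\delta\,p^0$, because $|uv^\top-u_1v_1^\top|\le2\delta$.

Convolve this identity with $\kappa$ and take the divergence in $M$. Lemma 5 bounds the first term. For the second, each partial derivative of $\kappa$ has absolute value $\kappa/\sigma$. We get
$$|\partial_{uv^\top}p|\le\Big(q^{75}+\frac{2d\delta}{\sigma}\Big)p+q^{d}\,q^{2d}\,q^{12m+4d}\,q^{-14m}\le3dq^{99}p+q^{-m}.$$
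Since $3dq^{99}\cdot2\varepsilon\le\ln2$, Gronwall's inequality completes the proof. □

## 4. Randomized protocols

In this section $n\le k\le2^{\sqrt n}$, and
$$q=n^4,\qquad T=\big\lfloor(d/\ln k)^{1/4}/30\big\rfloor,\qquad R=q^{140}.$$
Note that $T\to\infty$. Each set $\Gamma_i$ will be a *table* consisting of $T$ groups of $R$ vectors. In a *null* table these vectors are independent and standard Gaussian. To *plant* $g=(g_1,\dots,g_T)$ is to overwrite a uniformly chosen vector of group $l$ with $g_l$, for each $l$.

Fix a deterministic strategy for a processor, together with its pair $(X,C)$. For a conversation $\pi$, let $\phi_\pi(g_1,\dots,g_l)$ be the probability that it answers as in $\pi$ when $g_1,\dots,g_l$ are planted in the first $l$ groups of a null table. We write $\phi_\pi$ when $l=0$. We say that:

- $\pi$ is *regular* if it has at most $n^2$ steps and $\phi_\pi\ge8^{-n^2}$;
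- $\pi$ *exposes* $g$ if it is regular and $\phi_\pi(g)<(1-n^{-2})^T\phi_\pi$;
- $\pi$ is *critical* for $g$ if one of its four one-step extensions exposes $g$.

Let $K_\pi$ be the set of those $g$ for which some prefix of $\pi$, possibly $\pi$ itself, is critical. For independent standard Gaussian vectors $g_1,\dots,g_{2T}$, put
$$\psi_\pi(y)=\Pr\Big[(g_1,\dots,g_T)\in K_\pi\ \Big|\ \textstyle\sum_{l\le2T}g_l=\sqrt{2T}\,y\Big].$$
Under this conditioning, $g_1+\dots+g_T=\sqrt{T/2}\,(y-\tilde y)$ with $\tilde y$ standard Gaussian. Given this sum, the law of $(g_1,\dots,g_T)$ does not depend on $y$. Therefore $\psi_\pi$ is $1$-Lipschitz. Finally, let
$$\mathcal S_\pi=\{\theta\in\mathbb S^{d-1}:\ \psi_\pi(s\theta)\ge0.02\text{ for some }s\text{ with }|s-\sqrt d|\le5\}.$$

**Lemma 7.** *We have $\gamma(K_\pi)\le1/q$, and $\mathcal S_\pi$ has spherical measure at most $q^{-61T}$.*

**Proof.** Suppose that a conversation exposes $g$. There is a first $l$ such that
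$$\phi(g_1,\dots,g_l)<(1-n^{-2})\,\phi(g_1,\dots,g_{l-1}), \tag{8}$$
and then $\phi(g_1,\dots,g_{l-1})\ge8^{-n^2}/2$.

Fix such $g_1,\dots,g_{l-1}$, and condition a null group $l$ on agreement with the conversation. Its relative entropy with respect to the Gaussian law is at most $3n^2$. By superadditivity and convexity, the average of its $R$ marginals has relative entropy at most $3n^2/R$. This average has density $\phi(g_1,\dots,g_{l-1},\cdot)/\phi(g_1,\dots,g_{l-1})$. Since $x\ln x-x+1\ge(1-x)^2/2$ on $[0,1]$, the vectors $g_l$ satisfying (8) have measure at most $6n^6/R\le q^{-132}$.

Thus $K_\pi$ is covered by $4n^2T\le q$ events of the form $g_l\in L(g_1,\dots,g_{l-1})$, with $\gamma(L)\le q^{-132}$. The first claim follows.

Let $B=\{\psi_\pi\ge0.01\}$. Given $g_1,\dots,g_{l-1}$, the vector $g_l$ has squared correlation at most $1/T$ with the remaining part of $y$. By (2) and Jensen's inequality,
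$$0.01\,\gamma(B)\le q\cdot q^{-66}\,\gamma(B)^{T/(T+1)},$$
so $\gamma(B)\le q^{-64T}$. For each $\theta\in\mathcal S_\pi$, the set $B$ contains a segment of length $0.01$ in direction $\theta$, with radii in $[\sqrt d-6,\sqrt d+6]$. The density of the Gaussian norm is bounded below there by an absolute constant. This gives the second claim. □

**Theorem 8.** *There is $c>0$ such that, for large $n$, $n\le k\le2^{\sqrt n}$ and $\rho\le n^{-1000}$, every randomized protocol for $P(n,k,\rho)$ costs at least $c\,kn^{5/4}\log n/(\log k)^{1/4}$. This holds even if each block has at most $n^{561}$ constraints.*

**Proof.** Suppose that a protocol takes at most $kT\ell/400$ steps.

*Step 1: the instances.* Choose $(Y,D)$ as in Section 3. Independently for each $i$, choose a Haar distributed $W_i\in O(d)$, and then $(X_i,C_i)$ according to $\Pr_{\varepsilon W_i}$ given $(Y,D)$. Let $e_1,\dots,e_T$ be independent standard Gaussian vectors, and put
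$$a_t=(e_t-e_{t+1})/\sqrt2\quad(t<T),\qquad a_T=e_T.$$

Choose distinct processors $I_1,\dots,I_T$ at random. For each $t$, draw $h_{t,1},\dots,h_{t,T}$ as independent standard Gaussian vectors conditioned on having sum $\sqrt T a_t$. We call $g^t=(W_{I_t}h_{t,l})_{l\le T}$ the *link* $t$. Take $e=e_1$, $b_0=d/2$ and $b=100\sqrt{Td\ln k}$ in the plain system.

In the distribution NO, link $t$ is planted in the table of $I_t$ for every $t$, and all other tables are null. In the distribution YES, link $T$ is omitted.

Under YES, let $z=e_1+\dots+e_T$. Each $a_t$ with $t<T$ is independent of $z$. Hence every normal vector $W_i^\top g$ is standard Gaussian and independent of $z$. There are at most $k^{562}$ of them, and $|z|^2\le2Td$ with probability $1-o(1)$. Also $\langle e_1,z\rangle/d\to1$ in probability. By a union bound, Lemma 3(i) applies with probability $1-o(1)$.

Under NO, the relaxed constraints of link $t$ add up to $\langle a_t,z\rangle\le\sqrt T(b+1)$. Since $e_1=\sqrt2\sum_{t<T}a_t+a_T$, they imply
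$$\langle e_1,z\rangle\le200\,T^2\sqrt{d\ln k}<d/4.$$
So Lemma 3(ii) applies with probability $1-o(1)$.

After fixing its randomness, we may assume that the protocol is deterministic and that its two error probabilities add up to at most $2/3+o(1)$.

*Step 2: delayed planting.* We define processes $\mathcal Q_0,\dots,\mathcal Q_{T-1}$ on one probability space. Each starts with null tables and runs the protocol, with time counted in steps. The process $\mathcal Q_t$ plants the links $s=1,\dots,t$ in order, as follows.

Put $\tau_0=0$. Let $\tau_s$ be the first time, not before $\tau_{s-1}$, at which the conversation of $I_s$ is critical for $g^s$. If there is none, $\tau_s=\infty$. At time $\tau_s$, the table of $I_s$ is replaced by a fresh table with $g^s$ planted, conditioned on agreement with the conversation so far. If that condition has probability zero, nothing is changed. The processes $\mathcal Q_{t-1},\dots,\mathcal Q_{T-1}$ coincide up to time $\tau_t$.

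Consider $\mathcal Q_{T-1}$ and put $\tau_T=\infty$. Let $\pi^s$ be the conversation of $I_s$ at time $\tau_s$, or its final conversation if $\tau_s=\infty$. We exclude three events:

(a) some $\pi^s$ is not regular;

(b) for some $s\ge2$, the conversation of $I_s$ is critical for $g^s$ at a time not later than $\tau_{s-1}$;

(c) $\tau_{T-1}<\infty$.

Outside these events, $\pi^s$ is regular and none of its proper prefixes is critical. Hence $\phi_{\pi^s}(g^s)\ge(1-n^{-2})^T\phi_{\pi^s}$.

Condition on everything except the tables and the planting positions. The probability of a complete transcript is then a product over the processors. If $I_s$ has final conversation $\pi$, its factor in $\mathcal Q_{T-1}$ is
$$\phi_{\pi^s}\,\frac{\phi_\pi(g^s)}{\phi_{\pi^s}(g^s)}\le(1-n^{-2})^{-T}\phi_\pi(g^s).$$
For $s=T$ this factor also equals the null factor $\phi_\pi$. Thus, outside (a)–(c), the law of the transcript in $\mathcal Q_{T-1}$ is at most $1+o(1)$ times its law under YES, and also under NO. The two error probabilities therefore add up to at least
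$$1-\Pr[\text{(a), (b) or (c)}]-o(1).$$
We show that this is at least $0.8-o(1)$, which is a contradiction.

*Step 3: events (a) and (b).* In $\mathcal Q_{s-1}$, the processor $I_s$ has a null table and is uniform among at least $k/2$ processors, independently of the run. Its conversation exceeds $n^2$ steps with probability at most $T\ell/n^2$. It has an irregular prefix of at most $n^2$ steps with probability at most $2\cdot4^{n^2}8^{-n^2}$. Summing over $s$ shows that (a) has probability $o(1)$.

Given $\mathcal Q_{s-2}$, $I_s$ and all the matrices, the link $g^s$ consists of independent standard Gaussian vectors. By Lemma 7, (b) has probability at most $T/q$.

*Step 4: event (c).* Call $t\le T-1$ *short* if $\tau_t<\infty$ and $\tau_t-\tau_{t-1}\le k\ell/100$. Under (c), at least $T-1-T/4\ge T/2$ indices are short. So it suffices to prove that each $t$ is short with probability at most $0.1$.

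We work in $\mathcal Q_{t-1}$. By counting, outside an event of probability $0.025$, processor $I_t$ takes part in at most $T\ell$ steps altogether, and in at most $\ell$ of the $k\ell/100$ steps after $\tau_{t-1}$.

Condition on $I_t=i$ and write $W=W_i$. Let A be processor $i$, with its null table as private randomness. Let B simulate all the rest of $\mathcal Q_{t-1}$, which it can do from $(Y,D)$. The first phase ends at time $\tau_{t-1}$, after $T\ell$ steps of $i$, or at the end of the run, whichever comes first. The second phase consists of the next steps of $i$, at most $\ell$ of them. Section 3 applies with $j=T$.

Let $\pi$ be the conversation in both phases. Apart from the event just discarded, $t$ can be short only if $g^t\in K_\pi$. Given $\mathcal Q_{t-1}$, $W$ and $e_t$, this has probability $\psi_\pi(We_t)$.

Let B round $e_t/|e_t|$ to a point $\hat e$ of a fixed $1/d$-net of the sphere with at most $q^d$ points. If $\psi_\pi(We_t)\ge0.03$ and $\big||e_t|-\sqrt d\big|\le5$, then $W\hat e\in\mathcal S_\pi$. Consequently,
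$$\Pr[t\text{ is short}]\le0.025+0.03+0.01+\Pr[W\hat e\in\mathcal S_\pi]. \tag{9}$$

Let $V=V_B\cap W^\top V_A$, let $P$ be the orthogonal projection on $V^\perp$, and put $\beta=6\sqrt{T\ln q/d}$. We claim that the event
$$\mathcal G=\{\operatorname{rank}P\le2T,\ |P\hat e|\le\beta\}$$
has probability at least $0.99-o(1)$.

The rank condition follows from Proposition 4. If $t=1$, the transcript of the first phase is empty. Otherwise it is one of at most $T\ell+1\le q$ prefixes of the conversation of $i$ in $\mathcal Q_{t-2}$. That conversation, $W$, the data and the frame are jointly independent of $e_t$. For each prefix with $\operatorname{rank}P\le2T$, (1) gives $\Pr[|Pe_t|^2>8T\ln q]\le(2/q^2)^T$. A union bound proves the claim.

Now take an independent uniform unit vector $\zeta$, and put
$$v=\frac{\hat e-\zeta}{|\hat e-\zeta|},\qquad u=Wv,\qquad W^*=W-2uv^\top.$$
Then $W^*$ is orthogonal and $W^*\zeta=W\hat e$.

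With $s=\operatorname{rank}P$, the density of $P\zeta$ is proportional to $(1-|y|^2)^{(d-s-2)/2}$. On $\mathcal G$, the event $|P(\zeta-\hat e)|\le\delta$ therefore has probability at least $\delta^{2T}e^{-d(\beta+\delta)^2}$. Given this event, symmetry of $(I-P)\zeta$ shows that $|\zeta-\hat e|\ge1$ with probability at least $1/2$. So, on $\mathcal G$,
$$\Pr\nolimits_\zeta[\operatorname{dist}(u,V_A)\le\delta,\ \operatorname{dist}(v,V_B)\le\delta]\ge q^{-60T}.$$

Fix $W$, $\zeta$ and a net point $e^\circ$. Apply Theorem 6 to pass from $\varepsilon W$ to $\varepsilon W^*$, with A's event $We^\circ\in\mathcal S_\pi$ and B's event $\hat e=e^\circ$. Averaging over $W,\zeta$ and summing over $e^\circ$ gives
$$q^{-60T}\Pr[\mathcal G,\ W\hat e\in\mathcal S_\pi]\le2\sum_{e^\circ}\mathbb E_{W,\zeta}\Pr\nolimits_{\varepsilon W^*}[W^*\zeta\in\mathcal S_\pi,\ \hat e=e^\circ]+q^{d-m}.$$
For each $e^\circ$, the matrix $W^*$ is Haar distributed and independent of $\zeta$. Hence $W^*\zeta$ is uniform and independent of the run under $\Pr_{\varepsilon W^*}$. By Lemma 7, the sum is at most $q^{-61T}$.

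It follows that $\Pr[W\hat e\in\mathcal S_\pi]\le0.01+o(1)$, and (9) is less than $0.1$. □

**Remark 1.** Take $k$ to be a large fixed power of $n$. Theorem 8 then excludes any protocol of cost $kn\,(\log kn)^{O(1)}+n^{O(1)}$ for these polynomially conditioned systems. Least squares does admit such a protocol [5].

## 5. Deterministic protocols

Against a deterministic protocol, the chain can be built while the protocol runs. We need a lemma in the spirit of Lovász's theorem on pairs of subspaces [9]. Put $s=4\lceil3\log_2d\rceil$.

**Lemma 9.** *Let $V_1,\dots,V_{2s}$ be subspaces of $\mathbb R^d$, and let $A$ be a uniformly chosen set of $s$ indices. With probability at least $1-d^{-2}$, the following holds. For every unit vector $e\in\bigcap_{i\in A}V_i$ and every set $B$ of at least $3s/4$ indices outside $A$, we can write*
$$e=\sum_{i\in B}v_i,\qquad v_i\in V_i,\qquad\sum_{i\in B}|v_i|\le2d.$$

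**Proof.** Suppose that the assertion fails for $A$, with witnesses $e_A$ and $B_A$. By separation there is $z_A$ with $\langle z_A,e_A\rangle=1$ whose projection on each $V_i$, $i\in B_A$, has norm less than $1/(2d)$.

If $A$ and $A^*$ both fail and $|A\setminus A^*|>s/4$, then $A$ meets $B_{A^*}$. Hence $|\langle z_{A^*},e_A\rangle|<1/(2d)$. There cannot be $d+1$ failing sets that are pairwise this far apart, since they would give a strictly diagonally dominant matrix of rank at most $d$.

So all failing sets are close to one of at most $d$ sets, and their proportion is at most
$$d\sum_{i\le s/4}\binom si^2\Big/\binom{2s}s\le d(2s+1)2^{-0.37s}\le d^{-2}.\qquad□$$

**Theorem 10.** *There is $c>0$ such that, for large $n$, $k\ge n$ and $\rho\le n^{-1000}$, every deterministic protocol for $P(n,k,\rho)$ costs at least $c\,kn^2\log(1/\rho)/\log n$. This holds even if each block has $O(n)$ constraints.*

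**Proof.** Put $q=\rho^{-1/250}$ and $T=\lfloor d/(10s)\rfloor$. Suppose that a protocol takes at most $kT\ell/200$ steps. Divide its run into $T$ *epochs* of at most $\lceil k\ell/200\rceil$ steps.

Let every $\Gamma_i$ consist of the coordinate vectors and their negatives, and take $b=2/q$ and $b_0=1/2$. Choose $(Y,D)$ as in Section 3. It is admissible with probability $1-o(1)$. Given $(Y,D)$, choose the data of the processors independently according to $\Pr_0$, each conditioned on encoding $0$. By (3), this conditioning changes the law for a single processor by at most $q^{-m}$. Also choose disjoint random sets $A_1,B_1,\dots,A_T,B_T$ of $s$ processors each.

*The subspaces.* Consider a processor $i$ outside the sets with index less than $t$. Let A be this processor, and let B simulate everything else, including the construction below. The first phase ends at the start of epoch $t$, or after $T\ell$ steps of $i$ if that comes first. Apply Section 3 with $j=T$ and a fresh frame. Put $V_i^t=V_B$ if this subspace has codimension at most $T$, and $V_i^t=\mathbb R^d$ otherwise. These subspaces do not depend on the choice of $A_t$ and $B_t$.

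Fix a $\delta$-net of the sphere with at most $q^{12d}$ points. Call a pair $(u,v)$ of net points *open* for $i$ if the inputs that encode $uv^\top$ and agree with the current conversation of $i$ have positive probability under $\Pr_{\varepsilon uv^\top}$ given $(Y,D)$. Party B can decide this.

Call $i\in B_t$ *usable* if, at the end of epoch $t$, every unit vector of $V_i^t$ is within $\delta$ of the second member of an open pair. For such an $i$ and a nonzero $v\in V_i^t$, we can *install* $v$. This means drawing a new input for $i$ that agrees with its conversation and encodes $u\hat v^\top$, with $|u|=1$ and $|\hat v-v/|v||\le\delta$. Installing $0$ changes nothing. Since the protocol is deterministic, the run so far is also its run on the new input.

*The construction.* Before the run, choose a unit vector $e_1\in\bigcap_{i\in A_1}V_i^1$, and take $e=e_1$ in block $0$. At the end of epoch $t$, suppose that we can write
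$$e_t=\sum_iv_{t,i},\qquad v_{t,i}\in V_i^t,\qquad\sum_i|v_{t,i}|\le2d, \tag{10}$$
where $i$ runs over the usable members of $B_t$. If this is impossible, the construction fails and no further changes are made.

If $t<T$, choose a unit vector
$$e_{t+1}\in\bigcap_{i\in A_{t+1}}V_i^{t+1}\ \cap\ \bigcap_{i\in B_t}V_i^t$$
orthogonal to $e_1,\dots,e_t$ and to all $v_{\tau,i}$ with $\tau\le t$. This imposes at most $3sT+T<d$ linear conditions. With $z_t=e_1+\dots+e_t$, install in each usable $i\in B_t$ the vector
$$v^*_{t,i}=v_{t,i}-\langle v_{t,i},z_t\rangle\,e_{t+1}\in V_i^t.$$

*The construction succeeds with probability $1-o(1)$.* Consider $i\in B_t$. Suppose that $i$ has at most $T\ell$ steps by the end of epoch $t$, at most $\ell$ of them in that epoch, and that both its subspaces have codimension at most $T$.

Under $\Pr_{\varepsilon uv^\top}$, the pair $(u,v)$ fails to be open with probability at most $q^{-m}$, by (3). Apply Theorem 6, taking the steps of $i$ in epoch $t$, up to $\ell$ of them, as the second phase. Under $\Pr_0$, the probability that $(u,v)$ is not open, while $u$ and $v$ are within $\delta$ of $V_A$ and $V_B$, is at most $3q^{-m}$. Since $V_A\ne\{0\}$, some net point is within $\delta$ of it. A union bound over the $q^{24d}$ pairs shows that the probability that $i$ meets the above conditions and is unusable is at most $q^{-d}$.

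At most $k/50$ processors violate the bounds on the number of steps. The run up to the end of epoch $t$ depends neither on $B_t$ nor on the frames of its members. Those frames are independent, and Proposition 4 applies to each of them. Hence more than $s/4$ members of $B_t$ are unusable with probability at most
$$\binom s{s/4}(0.03+0.01)^{s/4}+O(sq^{-d})=O(d^{-2}).$$
By Lemma 9, applied to the random splitting of $A_t\cup B_t$, the construction fails at epoch $t$ with probability $O(d^{-2})$. Summing over $t$ proves the claim.

*Conclusion.* Fix a successful outcome with $(Y,D)$ admissible. After epoch $T$ the protocol has stopped. The point $z_T$ satisfies $\langle e_1,z_T\rangle=1$ and is orthogonal to every installed vector. So the current input is consistent and well-posed, by Lemma 3(i).

Now install also the vectors $v_{T,i}$ from (10). The transcript does not change. Since $\sum_iv^*_{t,i}=e_t-e_{t+1}$, the installed vectors add up to $e_1$. Their norms add up to at most $2dT(1+\sqrt T)$. For each installed $v$, the relaxed plain constraints imply $|\langle v,z\rangle|\le4\sqrt d\,|v|/q$. Hence they imply $\langle e_1,z\rangle\le16d^3/q<1/4$.

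By Lemma 3(ii), the new input is inconsistent and well-posed. The protocol gives the same answer on both inputs, which is a contradiction. □

**Remark 2.** The instances in Theorems 8 and 10 have distance to ill-posedness at least $2\rho$. Each party may therefore round its coefficients to $O(\log(1/\rho))$ bits. For blocks with $O(n)$ constraints, sending all rounded coefficients costs $O(kn^2\log(1/\rho))$. Under the assumptions of Theorem 10, no deterministic decomposition method improves on this by more than a factor $O(\log n)$.
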